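# The Exact Small-Noise Cost of Hovering with a Single Body-Frame Bearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle with an inertial measurement unit (IMU), a magnetometer and one bearing sensor can track its full state only while the bearing keeps changing. We determine how well it can stay at rest. The vehicle is fully actuated with unconstrained commands, the landmark is always visible, and the sensors are unbiased with isotropic white noise of size $\varepsilon$. The cost is a long-run weighted mean square of position error, velocity and acceleration. As $\varepsilon\to0$, its infimum over all causal controllers is $(\Gamma+o(1))\varepsilon^{8/7}$, with $\Gamma$ explicit. The one exception is a target on the horizontal magnetic east–west line through the landmark, where the exponent is $12/11$. A sinusoidal sway, a periodic-gain observer and an acquisition rule attain the optimum asymptotically from every initial state. Conversely, for almost all cost weights, every asymptotically optimal controller sways at the same frequency.

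## I. Introduction

Inertial navigation drifts unless an external measurement corrects it, and the direction of one landmark is among the cheapest such measurements. Benahmed and Berkane [1] showed that one body-frame bearing, an IMU and one vector observation yield a globally exponentially convergent estimate of position, velocity and attitude. Their guarantee requires persistency of excitation (PE) of the bearing. Conditions on the motion also appear in earlier work [2], [3] and in recent designs [4], [5].

PE conflicts with the basic task of holding a position. At rest the range to the landmark is unobservable, and IMU noise makes it drift. The vehicle must therefore move in order to stay in place. Observability conditions do not say how much it should move, in what way, or what accuracy is then possible.

Motions that improve depth estimation are designed in [6], and oscillations are used to recover distance near hover in [7]. Sinusoidal active sensing is analysed in [8], [9] for models of biological sensors. These works do not determine the best regulation accuracy under noise, which is a dual control problem in Feldbaum's sense [10]. For linear systems with unknown parameters, optimal regret orders are known [11], [12], also under parameter variation [13]. Sharp constants for a related identification problem appear in [14]. Here the hidden quantity is part of the regulated state, and it drifts on a time scale that diverges as the noise vanishes. We know of no published result that gives the optimal cost in this setting.

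In this paper we solve the problem to leading order for the sensors of [1]. We obtain the exponent, the constant, and the amplitude, frequency and direction of an optimal motion. The lower bound covers all causal controllers, including those that probe adaptively or in bursts.

Several tools are borrowed. The lower bound uses conditionally Gaussian filtering [15] and test paths in the spirit of [16]. Maximizing information per unit cost is the principle of least costly identification [17]. The controller uses demodulation as in [8], an auxiliary filter from adaptive observers [18], the projected output of [1], [2], and zooming as in [19].

Section II collects filtering facts and Section III states the problem. Section IV contains the results and proofs, Section V evaluates the formulas on an example, and Section VI concludes.

## II. Preliminaries

We write $[x]_\times y=x\times y$ and $\Pi_n=I-nn^\top$ for a unit vector $n$. Let $\eta(p)=p/|p|$, with $\eta(0)=0$. The standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$. The $L^2$ and supremum norms in time are $\|\cdot\|$ and $\|\cdot\|_\infty$. The letters $c,c'$ denote positive constants independent of $\varepsilon$.

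The symbols $O_P,o_P$ denote orders in probability. We write $\xi=O_m(b)$ if every moment of $|\xi|/b$ is bounded uniformly in $\varepsilon$ and time. An event is *negligible* if its probability is $O(\varepsilon^j)$ for every $j$.

### A. Riccati Equations

Let $W,B$ be independent standard Brownian motions, and consider
$$d\xi=A\xi\,dt+\varepsilon G\,dW,\quad \xi(0)=0,\qquad dY=(c_0(t)+C(t)\xi)\,dt+\varepsilon\,dB. \tag{1}$$
Here $c_0$ and $C$ are bounded causal functionals of $Y$. By [15, Thms. 12.6–12.7], the law of $\xi(t)$ given $Y_{[0,t]}$ is Gaussian with covariance $\varepsilon^2P(t)$, where
$$\dot P=AP+PA^\top+GG^\top-PC^\top CP,\qquad P(0)=0. \tag{2}$$

**Lemma 1.** If $\dot X=AX+Gw$ and $X(0)=0$, then for every vector $l$,
$$(l^\top X(t))^2\le l^\top P(t)\,l\int_0^t\big(|w|^2+|C(s)X|^2\big)\,ds .$$

*Proof.* Write $\dot X=(A-PC^\top C)X+Gw+PC^\top(CX)$. By (2), $P$ is the reachability Gramian of this system with input $(w,CX)$. Apply the Cauchy–Schwarz inequality. ∎

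We also use the stationary Kalman filter [20]. Let $(A_o,G_o,C_o)$ be controllable and observable, with transfer matrix $\mathcal G=C_o(i\Omega I-A_o)^{-1}G_o$. Let $P_o$ be the positive definite equilibrium of (2), and set $L_o=P_oC_o^\top$. Then $F=A_o-L_oC_o$ is Hurwitz and
$$FP_o+P_oF^\top+G_oG_o^\top+L_oL_o^\top=0,\qquad \mathcal W^*\mathcal W=(I+\mathcal G\mathcal G^*)^{-1}, \tag{3}$$
where $\mathcal W=I-C_o(i\Omega I-F)^{-1}L_o$.

### B. Small Changes of Drift

**Lemma 2.** For each $\varepsilon$, let $dZ=(b(t,Z)+\Delta)\,dt+dW$, $Z(0)=0$, on a finite interval. Assume that $b$ is causal, $\Delta$ is adapted, and both have finite energy. Assume that $\exp(\int b^\top dZ-\frac12\|b\|^2)$ is the density of a probability law $\mathbb P'$ with respect to Wiener measure. If $\|\Delta\|=o_P(1)$, the total variation distance between $\mathbb P'$ and the law of $Z$ tends to zero.

*Proof.* Girsanov's theorem, localization and Fatou's lemma give, for $f\ge0$,
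$$\mathbb E\Big[e^{-\int(b+\Delta)^\top dW-\frac12\|b+\Delta\|^2}f(Z)\Big]\le\mathbb E f(W).$$
Take for $f$ the density of $\mathbb P'$ times the indicator of a set $\mathcal A$. This yields $\mathbb E[\mathcal E\,1_{Z\in\mathcal A}]\le\mathbb P'(\mathcal A)$, where $\mathcal E=\exp(-\int\Delta^\top dW-\frac12\|\Delta\|^2)$ tends to $1$ in probability. Hence $\mathbb P(Z\in\mathcal A)-\mathbb P'(\mathcal A)\le\mathbb E(1-\mathcal E)^+\to0$, uniformly in $\mathcal A$. ∎

## III. Problem Formulation

Place the landmark at the origin. Let $p,v$ be the inertial position and velocity, $R\in SO(3)$ the attitude, and $g$ the gravity vector. The commands are the accelerometer and gyroscope readings $a$ and $\omega$, which an ideal inner loop enforces. The true specific force and angular velocity differ from these readings by white noise. In Itô form,
$$\begin{aligned}dp&=v\,dt,\\ dv&=a^{\mathcal I}dt+\varepsilon\sigma_a\,dW_a,\qquad a^{\mathcal I}:=g+Ra,\\ dR&=R[\omega]_\times dt+\varepsilon\sigma_\omega[dW_\omega]_\times R-\varepsilon^2\sigma_\omega^2R\,dt.\end{aligned} \tag{4}$$
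The noises are isotropic, so expressing them in the body frame gives the same law.

**Assumption 1 (Measurements).** The controller observes
$$dY_\eta=R^\top\eta(p)\,dt+\varepsilon\sigma_\eta\,dB_\eta,\qquad dY_m=R^\top m\,dt+\varepsilon\sigma_m\,dB_m. \tag{5}$$
The four three-dimensional Brownian motions are standard and independent, and $\sigma_a,\sigma_\omega,\sigma_\eta,\sigma_m>0$.

**Assumption 2.** The known unit vector $m$ satisfies $g\times m\ne0$.

A *controller* is any measurable causal map from observation paths to locally square-integrable commands $(a,\omega)$. The drifts in (5) are bounded, so Girsanov's theorem defines the closed loop.

The target is $rn$, with $r>0$ and $|n|=1$. Put $x=p-rn$, $z=n^\top x$ and $\Pi=\Pi_n$. Given six positive weights, the running cost is
$$\ell=\varrho_0z^2+\varrho_1(n^\top v)^2+\varrho_2(n^\top a^{\mathcal I})^2+\ell_\perp,$$
$$\ell_\perp=q_0|\Pi x|^2+q_1|\Pi v|^2+q_2|\Pi a^{\mathcal I}|^2 .$$
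Write $\langle f\rangle_T=T^{-1}\mathbb E\int_0^Tf\,dt$. The objective is to minimize
$$J=\limsup_{T\to\infty}\langle\ell\rangle_T .$$
All parameters other than $\varepsilon$ are fixed as $\varepsilon\to0$.

## IV. Main Results

The answer depends on how fast the range drifts and on how much it costs to measure it.

For the drift, let $n_N,n_E,n_D$ be the components of $n$ in the magnetic north–east–down frame, whose down and east axes point along $g$ and $g\times m$. Define
$$(k,\alpha)=\begin{cases}\Big(2,\ \dfrac{n_D^2}{\sigma_a^2}+\dfrac{n_N^2}{\sigma_a^2+|g|^2\sigma_m^2}\Big),&|n_E|<1,\\[3mm] \Big(3,\ \dfrac1{\sigma_\omega^2|g\times m|^2}\Big),&|n_E|=1.\end{cases}$$
The proofs show that the range error behaves as $k$-fold integrated white noise of intensity $\varepsilon^2/\alpha$.

For the cost of measuring, let $q(\Omega)=q_0+q_1\Omega^2+q_2\Omega^4$. Define a symmetric operator $N(\Omega)$ on $n^\perp$ by
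$$d^\top N(\Omega)d=\Big(r^2\sigma_\eta^2+\frac{\sigma_a^2}{\Omega^4}\Big)|d|^2+l^\top\Big(\frac{\Omega^2I}{\sigma_\omega^2}+\frac{\Pi_m}{\sigma_m^2}\Big)^{-1}l,\qquad l=\Big(rn-\frac g{\Omega^2}\Big)\times d .$$
Set
$$\Lambda=\min\big\{r^2q(\Omega)\,d^\top N(\Omega)d:\ \Omega>0,\ d\perp n,\ |d|=1\big\}. \tag{6}$$
The expression diverges as $\Omega\to0$ and as $\Omega\to\infty$, so a minimizer $(\Omega_*,d_*)$ exists. Finally, let
$$\Gamma=\frac73\Big(\frac{81\varrho_0^4\Lambda^3}{64\alpha}\Big)^{1/7}\ \text{ if }k=2,\qquad \Gamma=\frac{11}5\Big(\frac{(5\varrho_0/3)^6\Lambda^5}{\alpha}\Big)^{1/11}\ \text{ if }k=3 .$$

**Theorem 1.** Under Assumptions 1 and 2, the following hold as $\varepsilon\to0$.

(i) Uniformly over all controllers and initial states,
$$\liminf_{T\to\infty}\langle\ell\rangle_T\ge(\Gamma-o(1))\,\varepsilon^{4k/(4k-1)} .$$

(ii) For each small $\varepsilon$ there is a controller, independent of the initial state, such that, uniformly over initial states,
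$$J\le(\Gamma+o(1))\,\varepsilon^{4k/(4k-1)} .$$

Part (i) is proved in Section IV-B, and part (ii) in Sections IV-C and IV-D. We use the time and length scales
$$\tau=\varepsilon^{-2/(4k-1)},\qquad h=\tau^{-k}.$$
They satisfy $h^2=\varepsilon^{4k/(4k-1)}$, $\varepsilon=h^2\tau^{1/2}$ and $h\tau\to0$.

Put $\beta=1-1/(2k)$. For $\nu>0$, let $\iota=\alpha\nu^{2k}$, and let $\kappa=(\sqrt2\nu,\nu^2)^\top$ if $k=2$ and $\kappa=(2\nu,2\nu^2,\nu^3)^\top$ if $k=3$. Fix $\nu$ by the first equation below. The others follow by substitution:
$$\Lambda\iota^2=\beta\varrho_0\kappa_1,\qquad \Gamma=\Lambda\iota+\frac{\varrho_0\kappa_1}{\iota}=\frac{1+\beta}{\beta}\Lambda\iota. \tag{7}$$

### A. The Model Near the Target

For $X=(x,v,\theta)\in\mathbb R^9$ and $y\perp n$, define
$$AX=(v,\ g\times\theta,\ 0),\qquad G(w_a,w_\omega)=(0,\ \sigma_aw_a,\ \sigma_\omega w_\omega),$$
$$CX=\Big(\frac{\Pi x/r+n\times\theta}{\sigma_\eta},\ \frac{m\times\theta}{\sigma_m}\Big),\qquad Hy=\Big(\frac y{\sigma_\eta r^2},\ 0\Big).$$
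Let $W=(W_a,W_\omega)$, $B=(B_\eta,B_m)$ and $Y=(Y_\eta/\sigma_\eta,Y_m/\sigma_m)$. Write (5) as $dY=\mathcal Y(p,R)\,dt+\varepsilon\,dB$.

For $|x|\le r/2$, Taylor's formula gives
$$\eta(p)=n+\frac{\Pi x}r-\frac{z\,\Pi x}{r^2}-\frac{|\Pi x|^2}{2r^2}n+O(|x|^3).$$
Put $\mathcal Y_0(y)=\big((1-|y|^2/(2r^2))n/\sigma_\eta,\ m/\sigma_m\big)$. Then, for any $\theta$ and any $y\perp n$,
$$\begin{aligned}\mathcal Y(p,R)={}&\mathcal Y_0(y)+CX-zHy\\&+O\big(|x|^3+(|x|+|y|)|\Pi x-y|+|x||R-I|+|R-I-[\theta]_\times|\big).\end{aligned} \tag{8}$$
The parallax term $zHy$ carries the information on the range. We also use the identity
$$g+R(u-g)=u+g\times\theta+\Delta_a,\qquad \Delta_a=(R-I)u-(R-I-[\theta]_\times)g. \tag{9}$$

We need a vector $\theta_0$. If $k=3$, let it be the multiple of $m$ with $g\times\theta_0=n$. If $k=2$, let it minimize
$$\sigma_a^{-2}|n-g\times\theta|^2+\sigma_m^{-2}|m\times\theta|^2 .$$
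This minimum equals $\alpha$. Indeed, the component of $\theta$ along $m$ cancels the east residual for free. The down residual cannot be changed, and the north residual leaves a scalar least-squares problem.

**Lemma 3.**

(a) The unobservable subspace $\mathcal U$ of $(A,C)$ is spanned by $f_1,\dots,f_k$, where
$$f_1=(n,0,0),\qquad f_2=(0,n,0),\qquad f_3=(-r\,n\times\theta_0,\ 0,\ \theta_0).$$
Moreover $Af_1=0$, and $Af_j=f_{j-1}$ for $2\le j\le k$.

(b) There are vectors $\lambda,\mu$ with $\lambda^\top A=\mu^\top C$, $\lambda^\top f_k=1$ and $|G^\top\lambda|^2+|\mu|^2=1/\alpha$.

(c) Let $\Omega\ne0$ and $\mathcal G=C(i\Omega I-A)^{-1}G$. For complex $y\perp n$,
$$(Hy)^*(I+\mathcal G\mathcal G^*)^{-1}Hy=r^{-2}y^*N(\Omega)^{-1}y\le q(\Omega)|y|^2/\Lambda,$$
with equality at $(\Omega_*,d_*)$.

*Proof.* (a) The output vanishes identically exactly when $\theta\parallel m$, $\Pi x=-r\,n\times\theta$, $\Pi v=0$ and $\Pi(g\times\theta)=0$. These conditions force $\theta=0$ unless $n\parallel g\times m$.

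(b) If $k=3$, take $\lambda=(0,0,\theta_0/|\theta_0|^2)$ and $\mu=0$. If $k=2$, put
$$\rho_a=\frac{n-g\times\theta_0}{\alpha\sigma_a^2},\qquad \rho_m=\frac{m\times\theta_0}{\alpha\sigma_m^2}.$$
The normal equations give $\rho_a^\top(g\times\theta)=\rho_m^\top(m\times\theta)$ for all $\theta$. Taking $\theta=\theta_0$ shows that $n^\top\rho_a=1$. Hence $\lambda=(0,\rho_a,0)$ and $\mu=(0,\sigma_m\rho_m)$ work.

(c) The matrix $I+\mathcal G\mathcal G^*$ is the spectral density of the linearized output. The bearing block of its inverse is the inverse of the bearing density conditioned on the magnetometer. At frequency $\Omega$, the lateral bearing output multiplied by $r\sigma_\eta$ is
$$\Pi\big((rn-g/\Omega^2)\times\theta\big)-\sigma_a\Omega^{-2}\Pi\dot W_a+r\sigma_\eta\Pi\dot B_\eta .$$
The conditional density of $\theta$ is $(\Omega^2I/\sigma_\omega^2+\Pi_m/\sigma_m^2)^{-1}$. So this signal has conditional density $N(\Omega)$. The bearing component along $n$ is independent noise. This proves the identity. The inequality follows from (6), and equality holds because $d_*$ is a lowest eigenvector of $N(\Omega_*)$. ∎

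### B. The Lower Bound

*Proof of Theorem 1(i).*

**Step 1: reduction to one window.** For $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(0)=1$, set
$$\mathcal N=\int_{\mathbb R}\varphi^2,\qquad \mathcal D=\int_{-\infty}^0|\varphi^{(k)}|^2,\qquad \Gamma_\varphi=2\sqrt{\frac{\varrho_0\Lambda}{\mathcal N}}-\frac{\alpha\Lambda\mathcal D}{\mathcal N}.$$
The inequality of arithmetic and geometric means gives
$$\frac{\varrho_0}{\alpha\mathcal D+j/\Lambda}\ge\Gamma_\varphi-\frac j{\mathcal N}\qquad(j\ge0). \tag{10}$$

For $k=2$ and $k=3$ respectively, consider the functions
$$e^{\nu t/\sqrt2}\cos\frac{\nu t}{\sqrt2},\qquad \frac{e^{\nu t}}2+\frac{e^{\nu t/2}}2\Big(\cos\frac{\sqrt3\nu t}2+\frac1{\sqrt3}\sin\frac{\sqrt3\nu t}2\Big).$$
Direct integration over $t\le0$ gives $\int\varphi^2=\beta/\kappa_1$ and $\alpha\mathcal D=(1-\beta)\iota/\kappa_1$. Cut these functions off smoothly, far to the left and just to the right of $0$. By (7), this makes $\Gamma_\varphi$ arbitrarily close to $\Gamma$.

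Fix $0<\gamma<\Gamma$, and choose $\varphi$ with $\Gamma_\varphi>\gamma$ and support in $[-b,b]$. Let $T=b'\tau$ and $\mathcal T=[(b+1)\tau,\,T-b\tau]$, with the constant $b'$ so large that $|\mathcal T|\Gamma_\varphi>T\gamma$. We claim that, for small $\varepsilon$, all controllers and initial states satisfy
$$\mathbb E\int_0^T\ell\,dt\ge\gamma h^2T. \tag{11}$$
Conditionally on the past at time $iT$, the future is again a closed loop of the same kind. Summing (11) over successive windows therefore proves (i).

Suppose that (11) fails along a sequence $\varepsilon\to0$. Then on $[0,T]$,
$$\|x\|,\ \|v\|,\ \|a^{\mathcal I}\|,\ \|x\|_\infty=O_P(h\tau^{1/2}). \tag{12}$$
The last bound follows from the first two by Sobolev's inequality.

**Step 2: a conditionally Gaussian model.** Let $\dot Q=Q[\omega]_\times$ with $Q(0)=R(0)$. Put
$$S=RQ^\top,\qquad u=g+Qa,\qquad \theta=\varepsilon\sigma_\omega W_\omega .$$
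Both $Q$ and $u$ are causal functionals of $Y$. We have $S(0)=I$ and $dS=\varepsilon\sigma_\omega[dW_\omega]_\times S-\varepsilon^2\sigma_\omega^2S\,dt$. Since $\varepsilon\tau^{1/2}=h^2\tau$, Doob's inequality gives
$$\|S-I\|_\infty=O_P(h^2\tau),\qquad \|S-I-[\theta]_\times\|_\infty=O_P(\varepsilon^2\tau).$$

From $a^{\mathcal I}=g+S(u-g)$ we get $\|u\|=O_P(h\tau^{1/2})$. Apply (9) with $S$ in place of $R$. Then $\|\Delta_a\|=O_P(\varepsilon h\tau)=o_P(\varepsilon)$. Define
$$W'=\Big(W_a+\frac1{\varepsilon\sigma_a}\int\Delta_a\,dt,\ W_\omega\Big).$$
Then $X=X^u+\xi$ exactly, where
$$\dot X^u=AX^u+(0,u,0),\quad X^u(0)=X(0),\qquad d\xi=A\xi\,dt+\varepsilon G\,dW',\quad \xi(0)=0 .$$

Next we build a rough causal estimate $\bar x$ of $\Pi x$. Start from $(\bar x,\bar v)=(\Pi x,\Pi v)$ at time $0$, and let
$$d\bar x=\bar v\,dt+2\,d\bar Y,\qquad d\bar v=\Pi u\,dt+d\bar Y,\qquad d\bar Y=r\Pi Q\,dY_\eta-\bar x\,dt .$$
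The error obeys a fixed Hurwitz system. Its inputs are $\Delta_a$, white noise of size $\varepsilon$, and terms of size $O(|x|^2+|S-I|+|\theta|)$. Hence
$$\|\bar x-\Pi x\|_\infty=O_P(h^2\tau)=o_P(h). \tag{13}$$

Now $\mathcal Y(p,R)=\operatorname{blkdiag}(Q^\top,Q^\top)\mathcal Y(p,S)$. Apply (8) to $\mathcal Y(p,S)$ with $y=\bar x$. By (12) and (13), the remainder has $L^2$ norm
$$O_P(h^3\tau^{3/2}+\varepsilon^2\tau^{3/2})=o_P(\varepsilon).$$
In the main term of (8), clip $\bar x$ and $X^u$ at deterministic levels that are exceeded with probability $o(1)$. That term is then bounded given $W'$, so it defines a probability density as required in Lemma 2.

By that lemma, the law of $(W',Y/\varepsilon)$ is within $o(1)$ in total variation of a model (1). Up to the clipping and an orthogonal factor, which does not affect (2), its output matrix is $X\mapsto CX-zH\bar x(t)$. Let $\varepsilon^2P_{zz}(t)$ be the conditional variance of $z(t)$ in that model. We regard it as a functional of $Y$ and bound it under the true law.

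**Step 3: a pathwise bound on the variance.** Put
$$\varphi_t(s)=\varphi\Big(\frac{s-t}\tau\Big),\qquad j(t)=\frac1{h^2\tau}\int_0^T\varphi_t^2\,\ell_\perp\,ds .$$
We show that, uniformly in $t\in\mathcal T$,
$$\frac{\varepsilon^2P_{zz}(t)}{h^2}\ge\frac1{\alpha\mathcal D+j(t)/\Lambda}-o_P(1). \tag{14}$$

Any smooth pair $(x^\sharp,\theta^\sharp)$ that vanishes near time $0$ gives a path $X^\sharp=(x^\sharp,\dot x^\sharp,\theta^\sharp)$ for Lemma 1. Its energy is
$$\int_0^t\big|\mathcal R(x^\sharp,\theta^\sharp)-(n^\top x^\sharp)(0,0,H\bar x)\big|^2ds, \tag{15}$$
where
$$\mathcal R(x^\sharp,\theta^\sharp)=\Big(\frac{\ddot x^\sharp-g\times\theta^\sharp}{\sigma_a},\ \frac{\dot\theta^\sharp}{\sigma_\omega},\ CX^\sharp\Big).$$
Lemma 1 is deterministic, so the path may depend on the whole realization, including its future. We take the sum of a slow part and a fast part.

The slow part is $\theta^{\rm s}=\ddot\varphi_t\theta_0$ and $x^{\rm s}=\varphi_tn-r\,n\times\theta^{\rm s}$. For both values of $k$, the choice of $\theta_0$ gives
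$$\mathcal R(x^{\rm s},\theta^{\rm s})=\varphi_t^{(k)}\rho^{\rm s}+O(\tau^{-k-1}),$$
where $\rho^{\rm s}$ is a constant vector with $|\rho^{\rm s}|^2=\alpha$.

For the fast part, we first smooth $\Pi x$. Let $(\zeta_1,\zeta_2)$ start at zero and solve
$$d\zeta_1=\zeta_2\,dt,\qquad d\zeta_2=-(\zeta_1+2\zeta_2)\,dt+\varepsilon\sigma_a\Pi\,dW_a .$$
Then $\Pi x-\zeta_1$ and its first two derivatives differ from $\Pi x,\Pi v,\Pi a^{\mathcal I}$ by $O_P(\varepsilon\tau^{1/2})$ in $L^2$. The function $y=\varphi_t\,(\Pi x-\zeta_1)$ is supported in $[\tau,T]$, and
$$\int\big(q_0|y|^2+q_1|\dot y|^2+q_2|\ddot y|^2\big)=h^2\tau\,(j(t)+o_P(1)). \tag{16}$$

There is a smooth, compactly supported matrix $\Psi(\Omega)$ on $n^\perp$, with $\Psi(-\Omega)=\overline{\Psi(\Omega)}$, such that $M(\Omega):=\mathcal R(i\Omega)\Psi(\Omega)-(0,0,H)$ satisfies
$$|M(\Omega)|^2\le q(\Omega)/\Lambda,\qquad M(0)=0. \tag{17}$$
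Here $|M|$ is the operator norm. To construct $\Psi$, use three choices:

- For $\Omega\ne0$, the symbol $\mathcal R(i\Omega)$ is injective. The least-squares choice is smooth and satisfies the bound by Lemma 3(c).
- Near $\Omega=0$, the choice $\Psi y=(y/r,0)$ gives $M=O(\Omega^2)$.
- For large $|\Omega|$, the choice $\Psi=0$ satisfies the bound.

Glue them with an even partition of unity. Convexity preserves the bound.

Let the fast part $(x^{\rm f},\theta^{\rm f})$ have Fourier transform $\Psi\hat y$. The convolution kernel is a Schwartz function, so $\|x^{\rm f}\|_\infty\le c\|y\|=o_P(1)$. On $[0,1]$, the fast part and its derivatives are bounded by $\|y\|$ times any negative power of $\tau$. We may therefore cut it off there at no cost to the estimates below.

The total path has $n^\top x^\sharp=\varphi_t+o_P(1)$ uniformly. By (12) and (13), the residual in (15) equals
$$\varphi_t^{(k)}\rho^{\rm s}+\rho^{\rm f},\qquad \hat\rho^{\rm f}=M\hat y,$$
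up to $o_P(h\tau^{1/2})$ in $L^2$. Its energy is thus at most $\|1_{s\le t}\varphi_t^{(k)}\rho^{\rm s}+\rho^{\rm f}\|^2_{L^2(\mathbb R)}+o_P(h^2\tau)$. Expand the square:

- The slow term has squared norm $\alpha\mathcal Dh^2\tau$.
- The fast term has squared norm at most $h^2\tau(j(t)/\Lambda+o_P(1))$, by (16) and (17).
- The cross term is $o(h\tau^{1/2})\|y\|=o_P(h^2\tau)$. Indeed, the spectrum of the slow term is a fixed $L^2$ profile in $\tau\Omega$, and $M$ is bounded and continuous with $M(0)=0$. Parseval's identity and dominated convergence apply.

Lemma 1 and $\varepsilon^2=h^4\tau$ now give (14).

**Step 4: conclusion.** Fix $\vartheta>0$, and let $\mathsf n$ be an independent standard normal variable. The truncated second moment of a Gaussian variable is smallest when its mean is zero. Bounded functionals transfer between the two laws of Step 2. Therefore
$$\mathbb E\min\{z(t)^2/h^2,\vartheta\}\ge\mathbb E\min\{\mathsf n^2\varepsilon^2P_{zz}(t)/h^2,\vartheta\}-o(1).$$
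The main term in (14) is at most $1/(\alpha\mathcal D)$. Letting $\varepsilon\to0$ and then $\vartheta\to\infty$, and using (10), we obtain
$$\varrho_0\mathbb Ez(t)^2\ge h^2\big(\Gamma_\varphi-\mathbb Ej(t)/\mathcal N-o(1)\big),$$
uniformly in $t\in\mathcal T$. Fubini's theorem gives $h^2\int_{\mathcal T}j\,dt\le\mathcal N\int_0^T\ell_\perp\,dt$. Hence
$$\mathbb E\int_0^T\ell\,dt\ge h^2|\mathcal T|(\Gamma_\varphi-o(1))>\gamma h^2T .$$
This contradiction proves (11). ∎

### C. The Hovering Law

The reference motion is the sway
$$x_d(t)=h\sqrt{\frac{2\Lambda\iota}{q(\Omega_*)}}\;d_*\cos\Omega_*t. \tag{18}$$
Its mean lateral cost is $\Lambda\iota h^2$. Put $X_d=(x_d,\dot x_d,0)$ and $s=-Hx_d/h$.

Let $(A_o,G_o,C_o)$ be the system induced on $\mathbb R^9/\mathcal U$. It is controllable and observable, so (3) applies. Lift $L_o$ to any gain $L^0$ with values in $\mathbb R^9$, and set
$$L=L^0+f_k(\mu^\top-\lambda^\top L^0).$$
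Then $\lambda^\top L=\mu^\top$ and $\lambda^\top(A-LC)=0$.

Let $\psi$ be the periodic solution of $\dot\psi=F\psi-L_os$, and let $\tilde s=s+C_o\psi$. By (3) and Lemma 3(c), the sinusoid $\tilde s$ has mean square $\iota$. The observer is
$$\begin{aligned}d\hat X&=\big(A\hat X+(0,u,\omega)\big)dt+(L+K(t))\,d\tilde Y,\qquad \hat X(0)=X_d(0),\\ d\tilde Y&=dY-\big(\mathcal Y_0(x_d)+C\hat X+h\hat zs\big)dt,\\ K(t)&=\frac1{\iota h}\sum_{j=1}^k\kappa_j\tau^{-j}f_j\,\tilde s(t)^\top .\end{aligned} \tag{19}$$
With $\operatorname{sat}$ the projection onto the unit ball, the commands are
$$\begin{aligned}a&=u-g,\qquad \omega=-\operatorname{sat}\hat\theta,\\ u&=\operatorname{sat}\big(\ddot x_d-g\times\hat\theta-2(\hat v-\dot x_d)-(\hat x-x_d)\big).\end{aligned} \tag{20}$$

**Lemma 4.** Put $\varepsilon_1=\varepsilon\tau^{1/4}$ and $T_h=\varepsilon^{-2}$. Suppose that $|x-x_d|+|v|+|R-I|\le c\varepsilon_1$ at time $0$. Under (19)–(20), there is an event $\mathcal S$, with negligible complement, on which $|x|+|v|\le1$ throughout $[0,T_h]$. Moreover,
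$$\mathbb E\Big[1_{\mathcal S}\int_0^{T_h}\ell\,dt\Big]\le(\Gamma+o(1))h^2T_h .$$
The estimates are uniform over such initial states.

*Proof.* Put $\delta=\tau^{-1/2}=h^2/\varepsilon$.

**Step 1: a linear system.** Define $\theta$ by $[\theta]_\times=(R-R^\top)/2$. Let $t_0$ be the first time at which
$$|X|+|\hat X|\ge h\tau^{1/4}\quad\text{or}\quad|\theta|+|\Pi x-x_d|\ge h\tau^{-3/4}.$$
Before $t_0$, the saturations are inactive and $u,\omega=O(h\tau^{1/4})$. By continuity $R$ stays near $I$, so $R=I+[\theta]_\times+O(|\theta|^2)$. From (4),
$$d\theta=(I+O(|\theta|))(\omega\,dt+\varepsilon\sigma_\omega dW_\omega)-\varepsilon^2\sigma_\omega^2\theta\,dt .$$
Use (9), and (8) with $y=x_d$. All drift remainders are $O(h^2\tau^{-1/2})=O(\varepsilon\delta^2)$. Hence
$$\begin{aligned}dX&=(AX+(0,u,\omega))\,dt+\varepsilon G\,dW',\\ dY&=(\mathcal Y_0(x_d)+CX+hzs)\,dt+\varepsilon\,dB',\end{aligned} \tag{21}$$
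where
$$d(W',B')=(I+\Theta)\,d(W,B)+\Delta\,dt,\qquad|\Theta|\le\delta,\quad|\Delta|\le c\delta^2,$$
with $\Theta,\Delta$ adapted. After $t_0$, continue (21) with $\Theta=0$, $\Delta=0$ and no saturation. We study this linear system, which agrees with the true one until $t_0$.

**Step 2: slow and fast errors.** The error $\tilde X=X-\hat X$ satisfies
$$d\tilde X=\big((A-LC)\tilde X-h\tilde zLs\big)dt+\varepsilon(G\,dW'-L\,dB')-K\,d\tilde Y .$$
The matrix $A-LC$ is nilpotent on $\mathcal U$ and induces the Hurwitz matrix $F$ on the quotient. So $\mathcal U$ has an invariant complement, which we identify with the quotient. Decompose $\tilde X=\sum_j\zeta_jf_j+\tilde X_o$ accordingly. The covector $\lambda^\top$ annihilates the range of $A-LC$, so $\zeta_k=\lambda^\top\tilde X$. Set
$$Z_j=\tau^{j-1}\zeta_j/h,\qquad \Phi=(\tilde X_o-h\psi\zeta_1)/\varepsilon .$$

In the next equations, $\mathcal O(b)$ denotes a linear combination of $Z\,dt$, $\Phi\,dt$, $dW'$ and $dB'$ with deterministic coefficients of size $O(b)$. Let $A_k$ be the $k\times k$ upper shift matrix. Substituting, and using $\tilde z=\zeta_1+O(|\tilde X_o|)$ and $h\le\delta^4$, we find
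$$\begin{aligned}d\tilde Y/\varepsilon&=(C_o\Phi+\delta\tilde sZ_1)\,dt+dB'+\mathcal O(h),\\ d\Phi&=F\Phi\,dt+G_o\,dW'-L_o\,dB'+\mathcal O(\delta^2),\\ dZ&=\delta^2\Big[A_k-\frac{|\tilde s|^2}\iota\kappa e_1^\top-(\mu^\top s)e_ke_1^\top\Big]Z\,dt-\frac\delta\iota\kappa\tilde s^\top(C_o\Phi\,dt+dB')\\&\quad+\delta e_k(\lambda^\top G\,dW'-\mu^\top dB')+\mathcal O(\delta^3).\end{aligned} \tag{22}$$

**Step 3: averaging.** The bracket in (22) is periodic. Its mean is $F_k=A_k-\kappa e_1^\top$, which is Hurwitz. Let $M_0(t)$ be a periodic primitive of the bracket minus $F_k$. Let $\chi(t)$ be the periodic row vector with $\dot\chi+\chi F=-\tilde s^\top C_o$. Then
$$Z'=Z-\frac\delta\iota\kappa\chi\Phi-\delta^2M_0Z$$
satisfies
$$dZ'=\delta^2F_kZ'\,dt+\delta\,G_Z(t)\,d(W',B')+\mathcal O(\delta^3), \tag{23}$$
where
$$G_Z=e_k\big[\lambda^\top G,\ -\mu^\top\big]-\frac\kappa\iota\big[\chi G_o,\ \tilde s^\top-\chi L_o\big].$$
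By (3) and $L_o=P_oC_o^\top$,
$$|\chi G_o|^2+|\tilde s^\top-\chi L_o|^2=|\tilde s|^2+\frac d{dt}(\chi P_o\chi^\top).$$
The right side has mean $\iota$, and the sinusoids $\chi,\tilde s$ have mean zero. By Lemma 3(b), the mean of $G_ZG_Z^\top$ is therefore $e_ke_k^\top/\alpha+\kappa\kappa^\top/\iota$. Let $\Sigma$ solve
$$F_k\Sigma+\Sigma F_k^\top+e_ke_k^\top/\alpha+\kappa\kappa^\top/\iota=0 .$$
Substitution shows that the matrix $(\iota\,\nu^{1-i-j}\Sigma_{ij})$ is
$$\begin{pmatrix}\sqrt2&1\\1&\sqrt2\end{pmatrix}\ \text{ if }k=2,\qquad \begin{pmatrix}2&2&1\\2&3&2\\1&2&2\end{pmatrix}\ \text{ if }k=3 .$$
In particular, $\Sigma_{11}=\kappa_1/\iota$.

**Step 4: moments.** Initially $Z'=O(\tau^{-1/4})$ and $\Phi=O(\tau^{1/4})$. Fix $p\ge2$. Let $m_Z$ and $m_\Phi$ be the suprema over $[0,T_h]$ of the $L^p(\mathbb P)$ norms of $Z'$ and $\Phi$. The kernel $e^{\delta^2F_kt}$ has $L^1$ norm $O(\delta^{-2})$ and $L^2$ norm $O(\delta^{-1})$. Variation of constants and the Burkholder–Davis–Gundy inequality give
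$$m_Z\le c+c\delta(m_Z+m_\Phi),\qquad m_\Phi\le c\tau^{1/4}+c\delta^2(m_Z+m_\Phi).$$
Hence $Z=O_m(1)$ and $\Phi=O_m(\tau^{1/4})$. Returning to (23),
$$Z(t)=\delta\int_0^te^{\delta^2F_k(t-t')}G_Z(t')\,d(W,B)+O_m(\tau^{-1/4}).$$
In the covariance of this integral, replacing $G_ZG_Z^\top$ by its mean makes an error $O(\delta^2)$, by integration by parts. So, uniformly in $t$,
$$\mathbb EZ_1(t)^2\le\kappa_1/\iota+o(1). \tag{24}$$

By (19)–(20), $\hat X-X_d$ obeys a fixed Hurwitz system driven by $(L+K)\,d\tilde Y$. Its radial, lateral and attitude blocks are decoupled. The input gain is $O(\tau^{-1}/h)$ in the radial block and $O(1)$ in the others. Also, $\tilde Y/\varepsilon$ has drift $O_m(\tau^{1/4})$ and bounded diffusion. Together with the bounds on $Z,\Phi$ and $\varepsilon\le h\tau^{-3/2}$, this gives
$$\begin{aligned}z-hZ_1,\quad v-\dot x_d,\quad u-\ddot x_d,\quad \hat X-X_d&=O_m(h\tau^{-1/4}),\\ \theta,\quad \Pi x-x_d&=O_m(h\tau^{-5/4}).\end{aligned} \tag{25}$$
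The same equations give the same moment bounds for suprema over unit intervals.

Both thresholds defining $t_0$ exceed the resulting bounds by a factor of order at least $\tau^{1/4}$. Since $T_h$ is a power of $\tau$, Markov's inequality and a union bound show that $\mathcal S=\{t_0>T_h\}$ has negligible complement. By (9), (24) and (25), the mean cost on $\mathcal S$ is at most
$$(\varrho_0\kappa_1/\iota+\Lambda\iota+o(1))h^2 .$$
Equation (7) completes the proof. ∎

### D. Acquisition from an Arbitrary State

Lemma 4 requires a good initial state, and over an infinite horizon rare failures occur. We handle both issues by reacquiring the body-frame state $x^{\mathcal B}=(R^\top p,R^\top v,R^\top g)$ of [1] at regular intervals.

Fix orthonormal vectors $n_1,n_2$. Fix a smooth curve $b:[0,1]\to\mathbb R^3$ that vanishes near both endpoints and equals $n_i$ on an interval $\mathcal T_i$ of positive length. Put $U(t)=[\,I\ \ tI\ \ t^2I/2\,]$ and
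$$\Xi(\xi)=\sum_{i=1}^2\int_{\mathcal T_i}U^\top\Pi_{n_i}\,\eta(n_i+U\xi)\,dt,\qquad\xi\in\mathbb R^9 .$$
Then $\Xi(0)=0$ and $\Xi'(0)=\sum_i\int_{\mathcal T_i}U^\top\Pi_{n_i}U\,dt$. This matrix is positive definite, because a polynomial parallel to $n_1$ on one interval and to $n_2$ on another is zero.

Choose $r_1<1$ so that, on $\{|\xi|\le r_1\}$, we have $|U\xi|\le1/2$ and $\Xi$ has a Lipschitz inverse. Choose a small threshold $r_2$, specified below, such that the image of this ball contains the ball of radius $r_2$. Choose $r_0<r_1$ with $|\Xi|\le r_2/2$ on $\{|\xi|\le r_0\}$. Put $D_0=4(r+|g|+2)/r_0$.

The controller keeps a scale $D$, initially $D_0$, and repeats the following round. Time is counted from the start of the round.

1. **Probe.** On $[0,1]$, apply $\omega=0$ and $a=D\ddot b$. Compute $\hat\Xi=\sum_i\int_{\mathcal T_i}U^\top\Pi_{n_i}\,dY_\eta$.
2. **Reject** if $|\hat\Xi|>r_2$. In that case apply $a=\omega=0$ on $[1,2]$, multiply $D$ by $128$, and end the round.
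3. **Steer** otherwise. Put $\hat\xi=\Xi^{-1}(\hat\Xi)$. Compute $\hat R$ by the two-vector TRIAD construction [21] from the gravity block of $D\hat\xi$ and $Y_m(1)-Y_m(0)$, taking $\hat R=I$ if these are collinear. On $[1,2]$, apply a constant $\omega$ with $e^{[\omega]_\times}=\hat R^\top$, and $a=e^{-(t-1)[\omega]_\times}a_0(t)$. Here $a_0$ is the affine function that brings the noise-free model with initial state $D\hat\xi$ to rest at $\hat R^\top(rn+x_d(0))$, in the frame $R(0)$.
4. **Refine or hover.** If $D>D_0$, halve $D$. If $D=D_0$, run (19)–(20) for a time $T_h$.

The scale always lies in $\{2^iD_0:i\ge0\}$, and $|a|\le cD$.

*Proof of Theorem 1(ii).* Restart $Q$ and $S$ of Section IV-B at the beginning of each round. Call the round *quiet* if the following are all at most $\varepsilon_1$ on $[0,2]$: $|S-I|$, the increments of $\varepsilon W_a$, and the measurement-noise terms in $\hat\Xi$ and $Y_m$. Each is $O_m(\varepsilon)$. So, uniformly over the past, a round is quiet outside a negligible event.

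Consider a quiet round, and let $\xi=x^{\mathcal B}(0)/D$. On $[0,1]$,
$$R(0)^\top p/D=U\xi+b+e,\qquad|e|\le c\varepsilon_1 .$$
Since $\Pi_{n_i}n_i=0$,
$$\xi^\top\hat\Xi\ge\sum_i\int_{\mathcal T_i}\frac{|\Pi_{n_i}(U\xi+e)|^2}{|n_i+U\xi+e|}\,dt-c\varepsilon_1(1+|\xi|)\ge\frac{c'|\xi|^2}{1+|\xi|}-c\varepsilon_1(1+|\xi|).$$
The integrand is read as zero where its denominator vanishes. Take $r_2<c'r_1/(1+r_1)$. For small $\varepsilon$, the probe is then rejected whenever $|\xi|\ge r_1$.

For $|\xi|\le r_1$ we have $\hat\Xi=\Xi(\xi)+O(\varepsilon_1)$. So the probe is accepted whenever $|\xi|\le r_0$, and acceptance implies $|\hat\xi-\xi|\le c\varepsilon_1$. After steering,
$$|x^{\mathcal B}(2)|\le r+|g|+1+c\varepsilon_1D\le r_0D/2 .$$
If moreover $D=D_0$, Assumption 2 gives $\hat R=R(0)+O(\varepsilon_1)$. The hypothesis of Lemma 4 then holds at time $2$.

Define
$$V=\begin{cases}D,&|x^{\mathcal B}|\le r_0D,\\ 256\,|x^{\mathcal B}|^2/(r_0^2D),&\text{otherwise.}\end{cases}$$
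This function is comparable to $D+|x^{\mathcal B}|+|x^{\mathcal B}|^2/D$. Let $V^+$ be its value after a quiet round. There are three cases.

- **Rejection.** Then $|x^{\mathcal B}(0)|>r_0D$, and $|x^{\mathcal B}(2)|\le4|x^{\mathcal B}(0)|+c\varepsilon_1D\le5|x^{\mathcal B}(0)|$. So $V^+\le\max\{128D,\,25V/128\}\le V/2$.
- **Acceptance with $D>D_0$.** Then $V^+=D/2\le V/2$.
- **Hovering.** On the event $\mathcal S$ of Lemma 4, $V^+=D_0$.

The first two time units of a quiet round cost at most $cV^2$.

In any round, quiet or not, the bound $|a|\le cD$ gives $|p|+|v|\le(|x^{\mathcal B}(0)|+D)\Upsilon$, with $1\le\Upsilon=O_m(\varepsilon^{-4})$. Thus $V^+\le c\Upsilon^2V$, and the round costs at most $cT_h\Upsilon^2V^2$. By the Cauchy–Schwarz inequality, negligible events contribute $o(V^2)$ to the expected cost and to $\mathbb E(V^+)^2$.

Let $\mathbb E_i$ denote expectation given the past at the start of round $i$. Let $\pi_i$ be the conditional probability that this round hovers. We have shown that
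$$\mathbb E_iV_{i+1}^2\le\tfrac12V_i^2+D_0^2\pi_i,\qquad \mathbb E_i[\text{cost of round }i]\le cV_i^2+\pi_i(\Gamma+o(1))h^2T_h .$$
Sum over the rounds that start before time $T$. There are at most $T/2+1$ of them, and at most $T/T_h+1$ of them hover. The first inequality gives
$$\mathbb E\sum_iV_i^2\le2V_0^2+2D_0^2(T/T_h+1).$$
Insert this in the second, divide by $T$, and let $T\to\infty$. We obtain $J\le(\Gamma+o(1))h^2+c\varepsilon^2$, whatever the value of $V_0$. Since $\varepsilon^2=o(h^2)$, this proves (ii). ∎

### E. Structure of All Optimal Controllers

**Corollary 1.** Under Assumptions 1 and 2, consider any family of controllers with $J=(\Gamma+o(1))h^2$.

(a) The long-run share of the cost due to lateral motion tends to $(2k-1)/(4k-1)$, and the share due to range error tends to $2k/(4k-1)$. For $k=2$ these shares are $3/7$ and $4/7$.

(b) Suppose the minimizing frequency in (6) is unique, as it is for almost every $(q_0,q_1,q_2)$. Then
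$$\limsup_{T\to\infty}\big\langle|a^{\mathcal I}+\Omega_*^2\Pi x|^2\big\rangle_T=o(h^2),$$
so the motion is harmonic with frequency $\Omega_*$ in mean square.

*Proof.* Average the six squares in $\ell$ and divide by $h^2$. Let $\mathbf m\in\mathbb R^6$ be any limit point, first as $T\to\infty$ and then as $\varepsilon\to0$. Theorem 1(i) gives $\mathbf w^\top\mathbf m\ge\Gamma(\mathbf w)$ for every positive weight vector $\mathbf w$, with equality at the given weights. Each component of $\mathbf m$ therefore equals the corresponding partial derivative of $\Gamma$, whenever that derivative exists. Now $\Gamma$ is proportional to
$$\varrho_0^{2k/(4k-1)}\Lambda^{(2k-1)/(4k-1)}$$
and does not depend on $\varrho_1,\varrho_2$. This proves (a), and shows that the radial velocity and acceleration have mean square $o(h^2)$.

The function $\Lambda(q_0,q_1,q_2)$ is a minimum of linear functions, taken locally over a compact set. A minimizer with frequency $\Omega$ contributes the gradient $\Lambda\,(1,\Omega^2,\Omega^4)/q(\Omega)$. By Danskin's theorem, $\Lambda$ is differentiable exactly where the minimizing frequency is unique. By concavity, this holds almost everywhere. At such weights, the lateral components of $\mathbf m$ are proportional to $(1,\Omega_*^2,\Omega_*^4)$.

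Itô's formula gives
$$\langle(\Pi x)^\top a^{\mathcal I}\rangle_T=-\langle|\Pi v|^2\rangle_T+T^{-1}\mathbb E\big[(\Pi x)^\top v\big]_0^T .$$
For fixed $\varepsilon$ and large $T$, the interval $[T,2T]$ contains a horizon $T'$ at which $\mathbb E\ell(T')$ is bounded independently of $T$. Along these horizons the boundary term vanishes. Expanding the square in (b) then gives, up to $o(h^2)$, a multiple of $\Omega_*^4-2\Omega_*^4+\Omega_*^4=0$. Finally, $\langle f\rangle_T\le2\langle f\rangle_{T'}$ for $f\ge0$. ∎

**Remark 1 (Optimal Level of Excitation).** The PE condition of [1] bounds below the smallest eigenvalue of the time average of $\Pi_{\eta(p)}$. Along the reference path $rn+x_d$, this eigenvalue is $(1+o(1))\Lambda\iota h^2/(r^2q(\Omega_*))$. For a generic target, the optimal sway thus has an excitation level of order $\varepsilon^{8/7}$.

**Remark 2 (The East–West Line).** The magnetometer does not see a rotation error about $m$. That error produces a false acceleration along $g\times m$. The bearing detects this acceleration unless it lies along the line of sight. In that case gyroscope noise reaches the range through three integrations, which explains $k=3$. Theorem 1 concerns a fixed target and is not uniform as the target approaches this line.

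**Remark 3 (Actuation).** The lower bound remains valid under any restriction on the commands, such as a fixed thrust axis or saturation. The hovering law uses bounded commands. Only the acquisition rule needs unbounded ones.

## V. Numerical Example

We evaluate the leading-order formulas; the figures below are not simulation results. Let the landmark lie directly below the target, so that $n=-g/|g|$, $k=2$ and $\alpha=\sigma_a^{-2}$. A sway along magnetic north minimizes (6), since it makes $l$ orthogonal to $m$. Therefore
$$\Lambda=r^2\min_{\Omega>0}q(\Omega)\Big(r^2\sigma_\eta^2+\frac{\sigma_a^2}{\Omega^4}+\frac{(r+|g|/\Omega^2)^2}{\Omega^2/\sigma_\omega^2+1/\sigma_m^2}\Big).$$

In SI units, take $r=5$, $|g|=9.81$, unit weights, $\varepsilon=10^{-3}$, $\sigma_a=\sigma_m=10$ and $\sigma_\omega=\sigma_\eta=1$. Then $\Omega_*\approx1.45$ rad/s, $\Lambda\approx1.73\times10^4$ and $\Gamma\approx305$. The sway (18) has an amplitude of about 11 cm and a period of about 4.3 s. The predicted root-mean-square range error is about 25 cm.

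## VI. Conclusion

We determined the small-noise cost of holding a position with an IMU, a magnetometer and one bearing, for a fully actuated vehicle with unconstrained commands and unbiased sensors. The optimal cost has order $\varepsilon^{8/7}$, or $\varepsilon^{12/11}$ on the magnetic east–west line, whereas a detectable linear-quadratic problem has cost of order $\varepsilon^2$. The leading constant is explicit and is attained from every initial state. For almost all weights, attaining it requires a harmonic sway. Drifting IMU biases and attainability by underactuated vehicles are not covered here.
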